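# A short proof of inverse moment bounds for sample autocovariance matrices of detrended time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k_n$-dimensional sample autocovariance matrix of the least squares residuals from a regression with stationary errors and a fixed number of nonrandom regressors. The errors are assumed to satisfy the conditional smoothness condition of Cheng, Ing and Yu (2015) and to have autocovariance matrices with eigenvalues bounded away from zero. We show that every negative moment of the minimum eigenvalue stays bounded as $n\to\infty$, provided $k_n=O(n/\log n)$. This contains the inverse moment bounds of Cheng, Ing and Yu, and it needs no condition on the design, on the decay of the autocovariances, or on moments beyond the second. The proof uses Parseval's identity, the Cauchy–Schwarz inequality and the commutativity of convolution. For linear processes, under moment conditions and a slower growth of $k_n$, we also recover their convergence results for the inverse matrix and the predictor coefficients.

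AMS 2000 subject classifications: Primary 62M10; secondary 15A09, 15A52

KEY WORDS: Detrended time series; Inverse moment bounds; Linear filter; Minimum eigenvalue; Sample autocovariance matrix.

## 1 INTRODUCTION

Let the observations follow the model

$$y_t=\mathbf x_t'\boldsymbol\beta+z_t,\qquad t=1,\dots,n,\tag{1.1}$$

in which the regressors $\mathbf x_t\in R^p$ are nonrandom, $p$ is fixed, and $\{z_t\}$ is a zero-mean stationary process with autocovariances $\gamma_h$. Write $\mathbf z=(z_1,\dots,z_n)'$, and let $M$ be the orthogonal projection onto the column space of the design matrix. The detrended series is $\hat{\mathbf z}=(I-M)\mathbf z$. With $\hat{\mathbf z}_t(k)=(\hat z_t,\dots,\hat z_{t-k+1})'$ and $\mathbf z_t(k)=(z_t,\dots,z_{t-k+1})'$, put

$$\hat R(k)=\frac1n\sum_{t=k}^n\hat{\mathbf z}_t(k)\hat{\mathbf z}_t'(k),\qquad R(k)=E\{\mathbf z_t(k)\mathbf z_t'(k)\}.$$

Our aim is a short proof of

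$$E\{\lambda_{\min}^{-q}(\hat R(k_n))\}=O(1)\qquad\text{as } n\to\infty.\tag{1.2}$$

Such bounds provide the uniform integrability needed to compute mean squared errors of least squares estimators and predictors.

For fixed order and no trend, results of this type are due to Fuller and Hasza (1981), Bhansali and Papangelou (1991) and Findley and Wei (2002). Huang, Ing and Yu (2023) allow conditionally heteroscedastic errors. Ing and Wei (2003) let the order grow for short-memory processes, and Godet (2007) adapted their argument to Gaussian long-memory processes with $k_n=o(n^{1/2})$.

The closest work is Cheng, Ing and Yu (2015), hereafter CIY, who treated detrended series. Their Theorem 1 bounds the left side of (1.2) by $O(k_n^{q+\iota})$ for all $q,\iota>0$, when $k_n\asymp n^{\theta_1}$ and $0<\theta_1<1$. Their Theorem 2 improves this to (1.2) for linear processes, under moment conditions and further restrictions that force $\theta_1<1/2$. Following Ing and Wei, they truncate the data and cover the unit sphere of $R^{k_n}$ by a net. For each point of the net they select time windows on which detrending does little harm, and control a conditional variance through a block-matrix factorization. The resulting power of $k_n$ is then removed by a perturbation argument.

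We prove (1.2) directly, for all $q>0$ and $k_n=O(n/\log n)$, under only two of their conditions, (C1) and (C3) below. If $\lambda_{\min}(\hat R(k))$ is small, then $\hat{\mathbf z}$ is almost annihilated by a short filter whose gain peaks at one of the $n$ Fourier frequencies. If two series are almost annihilated by filters peaking at the same frequency, then their difference is almost annihilated by the product of the filters, which peaks there too. Such a product cannot almost annihilate a combination of well separated sinusoidal pulses of that frequency. Hence the bad set for each frequency is thin in about $n/(5k)$ fixed directions, and has small probability. Detrending costs at most $p$ of these directions.

The individual devices are familiar. Multiplying annihilating filters is the classical way of adding linear recurrent sequences, and an approximate version underlies the calculus of well-filtered signals of Juditsky and Nemirovski (2009). Filters with unit gain at a given frequency and small output go back to Capon (1969). Onatski and Kargin (2024) use the peak of the transfer function to bound the minimum eigenvalue of Gaussian circular autocovariance matrices. The passage from one coordinate to many in Step 3 below is a standard tensorization argument; compare Rudelson and Vershynin (2008). We have not seen the product of filters used to bound a small-ball probability. No result from these papers is used in our proofs.

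Section 2 proves (1.2) and deduces the remaining assertion of Theorem 2 of CIY. Section 3 gives an application to predictor coefficients. A routine variance calculation, not needed for (1.2), is placed in the Appendix.

## 2 Inverse moment bounds

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Let $\mathcal F_n=\{\mathbf s'\mathbf z:\mathbf s\in R^n,\ \|\mathbf s\|=1\}$. The two conditions keep the labels they have in CIY.

**(C1).** There are constants $\alpha,\delta,M_0>0$ with the following property. For any $n$ and any $f,f_1,\dots,f_l\in\mathcal F_n$ such that $\eta=\min_{c_1,\dots,c_l}E(f-\sum_jc_jf_j)^2>0$,

$$P(a<f/\eta^{1/2}\le b\mid f_1,\dots,f_l)\le M_0(b-a)^\alpha\quad\text{a.s., whenever }0<b-a\le\delta.$$

**(C3).** There is $\kappa>0$ such that $\lambda_{\min}(R(n))\ge\kappa$ for all $n$.

**Remark 1.** Condition (C3) holds if the spectral density is at least $\kappa/(2\pi)$. CIY phrase it as nonvanishing of the spectral density (also in their (2.7)), and use it in the form above; see their (2.28) and (A.2). We read it as they do. When $M=0$ and $k_n\to\infty$, it is necessary for (1.2), since Jensen's inequality gives $E\lambda_{\min}^{-q}(\hat R(k))\ge\lambda_{\min}^{-q}(R(k))$. Condition (C1) holds for every Gaussian process satisfying (C3). Our results do not replace those of Ing and Wei (2003), whose smoothness condition concerns only the innovations.

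**Remark 2.** Put $K=\kappa^{-1/2}\max\{M_0^{1/\alpha},\delta^{-1}\}$. For every orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$ of $R^n$, every $j$ and every interval $I=(a,b]$,

$$P(\mathbf e_j'\mathbf z\in I\mid \mathbf e_l'\mathbf z,\ l\ne j)\le(K|I|)^\alpha\quad\text{a.s.}\tag{2.1}$$

Indeed, $\|\mathbf e_j-\sum_{l\ne j}c_l\mathbf e_l\|\ge1$, so $\eta\ge\kappa$ by (C3). If $|I|\le\delta\eta^{1/2}$, apply (C1). Otherwise $K|I|\ge1$ and there is nothing to prove. The proof of Theorem 1 uses no property of $\mathbf z$ other than (2.1).

**Theorem 1.** *Assume* (1.1), (C1) *and* (C3), *and let $C_0=2^{4/\alpha}(60K)^2$. If $n\ge10(p+2)k$, then for every $\tau>0$,*

$$P\{\lambda_{\min}(\hat R(k))<\tau\}\le n\,(C_0\tau)^{\alpha n/(40k)}.\tag{2.2}$$

*Consequently, if $k_n=O(n/\log n)$, then* (1.2) *holds for every $q>0$.*

**Proof.** We may assume $C_0\tau\le1$. Vectors in $R^n$ are regarded as sequences supported on $\{1,\dots,n\}$. A *filter of degree at most $L$* is a complex sequence supported on $\{0,\dots,L\}$. Let $\Omega=\{2\pi l/n:0\le l<n\}$. For finitely supported sequences, define

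$$(u*g)_t=\sum_ju_jg_{t-j},\qquad \tilde u(\omega)=\sum_ju_je^{-ij\omega},$$

$$\|u\|_\Omega=\max_{\omega\in\Omega}|\tilde u(\omega)|,\qquad\|g\|_{[a,n]}^2=\sum_{t=a}^n|g_t|^2.$$

If $u$ has degree at most $2k$ and $a\ge1$, then

$$\|u*g\|_{[a+2k,n]}\le\|u\|_\Omega\,\|g\|_{[a,n]}.\tag{2.3}$$

This follows from Parseval's identity on $\mathbb Z/n\mathbb Z$, because the entries on the left are entries of the circular convolution of $u$ with $(0,\dots,0,g_a,\dots,g_n)$.

Set $\rho=(\tau n/k)^{1/2}$. For $\omega\in\Omega$, let $B_\omega$ be the set of $g\in R^n$ for which some filter $u$ of degree at most $2k$ satisfies

$$\tilde u(\omega)=\|u\|_\Omega=1\qquad\text{and}\qquad\|u*g\|_{[2k+1,n]}\le\rho.\tag{2.4}$$

The filters obeying the first condition form a compact set, so $B_\omega$ is closed.

*Step 1. If $\hat{\mathbf z}$ lies in no $B_\omega$, then $\lambda_{\min}(\hat R(k))\ge\tau$.*

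Dividing a filter by its transfer function at a point of maximal modulus, we see that

$$\|u*\hat{\mathbf z}\|_{[2k+1,n]}\ge\rho\|u\|_\Omega$$

for every $u$ of degree at most $2k$. Consider the filters $d_\omega=k^{-1}(1,e^{i\omega},\dots,e^{i(k-1)\omega})$, which satisfy $\tilde d_\omega(\omega)=1$. By Parseval's identity, for every sequence $g$,

$$\sum_{\omega\in\Omega}|(d_\omega*g)_t|^2=\frac n{k^2}\sum_{j=0}^{k-1}|g_{t-j}|^2.$$

Take $g=v*\hat{\mathbf z}$, where $v=(v_0,\dots,v_{k-1})'$ is a real unit vector, and sum over $2k+1\le t\le n$. This gives

$$\frac nk\|v*\hat{\mathbf z}\|_{[k,n]}^2\ \ge\ \sum_{\omega\in\Omega}\|(d_\omega*v)*\hat{\mathbf z}\|_{[2k+1,n]}^2\ \ge\ \rho^2\sum_{\omega\in\Omega}|\tilde v(\omega)|^2=\rho^2n.$$

Hence $v'\hat R(k)v=n^{-1}\|v*\hat{\mathbf z}\|^2_{[k,n]}\ge k\rho^2/n=\tau$.

*Step 2. For each $\omega$ there is a subspace $V_\omega\subset R^n$ of dimension $N=\lfloor n/(5k)\rfloor-1$ such that*

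$$g,h\in B_\omega,\quad g-h\in V_\omega\quad\Longrightarrow\quad\|g-h\|^2\le40\rho^2.\tag{2.5}$$

One of the vectors $(\cos\omega t)_{t=1}^k$ and $(\sin\omega t)_{t=1}^k$ has squared norm at least $k/2$. Normalizing it gives a real unit vector $\phi$ with $|\tilde\phi(\omega)|^2\ge k/2$. For $1\le j\le N$, let $\phi_j$ be $\phi$ shifted to the right by $5kj$. These vectors are orthonormal. Let $V_\omega$ be their span.

Let $u$ and $w$ be filters as in (2.4) for $g$ and $h$, respectively, and put $\psi=u*w$. Since convolution is commutative,

$$\psi*(g-h)=w*(u*g)-u*(w*h).$$

Thus (2.3) and (2.4) yield $\|\psi*(g-h)\|_{[4k+1,n]}\le2\rho$.

On the other hand, $\psi$ has degree at most $4k$ and $\tilde\psi(\omega)=1$. The sequences $\psi*\phi_j$ are supported on the disjoint blocks $\{5kj+1,\dots,5kj+5k\}$, all contained in $[4k+1,n]$. By the Cauchy–Schwarz inequality on each block,

$$5k\,\|\psi*\phi_j\|^2\ge|\tilde\psi(\omega)\tilde\phi_j(\omega)|^2\ge k/2.$$

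Expanding $g-h$ in the $\phi_j$, we obtain $\|\psi*(g-h)\|^2_{[4k+1,n]}\ge\|g-h\|^2/10$. This proves (2.5).

*Step 3. For each $\omega$, $P(\hat{\mathbf z}\in B_\omega)\le(C_0\tau)^{\alpha n/(40k)}$.*

The space $V_\omega\cap\ker M$ has dimension

$$m\ge N-p\ge\frac n{5k}-2-p\ge\frac n{10k}.$$

Extend an orthonormal basis $\mathbf e_1,\dots,\mathbf e_m$ of it to an orthonormal basis of $R^n$. Let $\xi=(\mathbf e_j'\mathbf z)_{j\le m}$ and $\zeta=(\mathbf e_j'\mathbf z)_{j>m}$. Then

$$\hat{\mathbf z}=\sum_{j\le m}\xi_j\mathbf e_j+(I-M)\sum_{j>m}\zeta_j\mathbf e_j.$$

Fix $\zeta$, and let $S\subset R^m$ be the set of values of $\xi$ for which $\hat{\mathbf z}\in B_\omega$. By (2.5), the diameter of $S$ is at most $(40\tau n/k)^{1/2}\le s\sqrt m$, where $s=20\sqrt\tau$.

If $S$ is nonempty, pick $c\in S$. Every $\xi\in S$ has $|\xi_j-c_j|\le\sqrt2\,s$ for at least $m/2$ indices $j$. Choose intervals $I_j=(a_j,b_j]\supset[c_j-\sqrt2s,\,c_j+\sqrt2s]$ with rational endpoints and length at most $3s$. Then $S$ is covered by at most $2^m$ sets of the form $\{\xi:\xi_j\in I_j\text{ for all }j\in J\}$, with $\sharp J\ge m/2$.

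Applying (2.1) to one coordinate at a time gives

$$P(\xi_j\in I_j\text{ for all }j\in J\mid\zeta)\le\prod_{j\in J}(K|I_j|)^\alpha.$$

For a regular conditional distribution of $\xi$ given $\zeta$, this holds outside a single null set for all $J$ and all rational intervals. The $I_j$ may therefore depend on $\zeta$. Since $C_0\tau\le1$ implies $3Ks\le1$,

$$P(\hat{\mathbf z}\in B_\omega\mid\zeta)\le2^m(3Ks)^{\alpha m/2}=(C_0\tau)^{\alpha m/4}\le(C_0\tau)^{\alpha n/(40k)}\quad\text{a.s.}$$

Taking expectations completes Step 3. Together with Step 1 and a union bound over $\Omega$, it gives (2.2).

Finally, suppose $k_n\log n\le Ln$ for a constant $L$. Put $\nu_n=\alpha n/(40k_n)$ and $C_1=C_0e^{40L/\alpha}$. Then $\nu_n\to\infty$ and $n\le e^{Ln/k_n}$. So for large $n$, the probability in (2.2) is at most $(C_1\tau)^{\nu_n}$ for all $\tau>0$. Once $\nu_n\ge2q$,

$$E\{C_1\lambda_{\min}(\hat R(k_n))\}^{-q}\le1+\int_1^\infty x^{-\nu_n/q}\,dx\le2.\qquad\square$$

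**Remark 3.** Theorem 1 contains Theorem 1 of CIY, with $O(1)$ in place of $O(k_n^{q+\iota})$, as well as the bound (2.20) in their Theorem 2. It does not use their design condition (C2), their decay condition on $\gamma_h$, or their moment conditions.

Their proof takes windows of length $k_n$ at spacing $\lfloor(n-k_n+1)/(ck_n)\rfloor$, for a large constant $c$. The zero entries of the matrix $G$ in their Appendix require these windows to be disjoint, which forces $k_n^2=O(n)$. As we read it, the printed argument therefore does not reach $\theta_1>1/2$, although this does not affect their later theorems. The proof above covers the whole stated range $0<\theta_1<1$.

**Remark 4.** Orders proportional to $n$ must be excluded. For Gaussian white noise, $M=0$ and $k_n/n\to c\in(0,1/2]$, Theorem 1 of Onatski and Kargin (2024) shows that $\lambda_{\min}(\hat R(k_n))\to0$ in probability. We make no claim about orders between $n/\log n$ and $n$.

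With all negative moments in hand, the rest of Theorem 2 of CIY reduces to convergence in probability. Suppose that

$$z_t=\sum_{j\ge0}b_j\varepsilon_{t-j},\qquad b_0=1,\quad b_j=O(j^{d-1})\ \text{ for some }0<d<1/2,\tag{2.6}$$

where the $\varepsilon_t$ are independent, with mean zero and variance $\sigma^2>0$. Splitting the sum $\gamma_h=\sigma^2\sum_jb_jb_{j+h}$ at $j=h$ shows that $\gamma_h=O(|h|^{2d-1})$.

**Theorem 2.** *Assume* (1.1), (2.6), (C1), (C3) *and $\sup_tE\varepsilon_t^4<\infty$. Let $k_n=O(n^\theta)$ with $0<\theta<\min\{1/2,\,1-2d\}$. Then for every $q>0$,*

$$E\|\hat R^{-1}(k_n)-R^{-1}(k_n)\|_2^q=o(1).\tag{2.7}$$

**Proof.** Write $k=k_n$, $\hat R=\hat R(k)$ and $R=R(k)$. By Theorem 1 and (C3), every moment of $\|\hat R^{-1}-R^{-1}\|_2$ is $O(1)$. It is thus enough to show that this norm is $o_p(1)$.

Let $A$ and $B$ be the matrices with rows $n^{-1/2}\hat{\mathbf z}_t'(k)$ and $n^{-1/2}\mathbf z_t'(k)$, $k\le t\le n$, respectively. Then $\hat R=A'A$. Put $\bar R=B'B$. Theorem 1, applied with the given design and with $M=0$, shows that $\|\hat R^{-1}\|_2$ and $\|\bar R^{-1}\|_2$ are $O_p(1)$. Moreover,

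$$E\|A-B\|_F^2\le\frac knE\|M\mathbf z\|^2\le\frac{kp}n\|R(n)\|_2\le\frac{kp}n\sum_{|h|<n}|\gamma_h|=O(kn^{2d-1})=o(1).$$

We have

$$\hat R^{-1}-\bar R^{-1}=\hat R^{-1}\{A'(B-A)+(B-A)'B\}\bar R^{-1},$$

where $\|\hat R^{-1}A'\|_2^2=\|\hat R^{-1}\|_2$ and $\|B\bar R^{-1}\|_2^2=\|\bar R^{-1}\|_2$. Hence $\|\hat R^{-1}-\bar R^{-1}\|_2=o_p(1)$.

Next, $E\bar R=c_nR$, where $c_n=(n-k+1)/n\to1$. The Appendix shows that, for a constant $C$ not depending on $n$ or $k$,

$$E\|\bar R-c_nR\|_F^2\le\frac{Ck^2}n\sum_{|h|<n}\gamma_h^2.\tag{2.8}$$

The sum is $O(\log n+n^{4d-1})$, so the right side tends to zero by the choice of $\theta$. Therefore

$$\|\bar R^{-1}-c_n^{-1}R^{-1}\|_2\le(c_n\kappa)^{-1}\|\bar R^{-1}\|_2\|\bar R-c_nR\|_2=o_p(1).$$

Since $\|c_n^{-1}R^{-1}-R^{-1}\|_2\le(c_n^{-1}-1)/\kappa\to0$, the proof is complete. $\square$

**Remark 5.** Both sets of hypotheses in Theorem 2 of CIY imply those of Theorem 2 above. They obtain (2.7) for all $q$ and this range of $\theta$ when the innovations have moments of every order. Four moments suffice here.

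## 3 An application

We now derive the moment convergence of the predictor coefficients. Suppose, in addition to (2.6), that

$$z_{t+1}+\sum_{j\ge1}a_jz_{t+1-j}=\varepsilon_{t+1},\qquad\sum_{j\ge1}|a_j|<\infty,\tag{3.1}$$

and write $\mathbf a=(a_1,a_2,\dots)'$. Let $\mathbf a(k)$ and $\hat{\mathbf a}(k)$ be the minimizers over $\mathbf c\in R^k$ of

$$E\{z_{t+1}+\mathbf c'\mathbf z_t(k)\}^2\qquad\text{and}\qquad\sum_{t=k}^{n-1}\{\hat z_{t+1}+\mathbf c'\hat{\mathbf z}_t(k)\}^2,$$

respectively. Both are extended by zeros when compared with $\mathbf a$. The following result contains Theorem 3 of CIY.

**Theorem 3.** *In addition to the hypotheses of Theorem 2, assume* (3.1), *$k_n\to\infty$, and $\sup_tE|\varepsilon_t|^{2q_1}<\infty$ for some $q_1\ge2$. Then $E\|\hat{\mathbf a}(k_n)-\mathbf a\|^q=o(1)$ for $0<q<2q_1$.*

**Proof.** Write $k=k_n$. The vector $(1,\hat{\mathbf a}'(k))'$ is the first column of $\hat R^{-1}(k+1)$ divided by its first entry. The same relation holds between $(1,\mathbf a'(k))'$ and $R^{-1}(k+1)$. The first column of $R^{-1}(k+1)$ has norm at most $1/\kappa$ and first entry at least $1/\gamma_0$. Theorem 2 therefore gives $\|\hat{\mathbf a}(k)-\mathbf a(k)\|=o_p(1)$.

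Since $\varepsilon_{t+1}$ is uncorrelated with $z_t,z_{t-1},\dots$, the vector $\mathbf a(k)$ minimizes $E\{\sum_j(c_j-a_j)z_{t+1-j}\}^2$ among sequences $\mathbf c$ vanishing beyond $k$. Comparing with $\mathbf c=(a_1,\dots,a_k,0,\dots)'$ and using (C3), we get

$$\kappa\|\mathbf a(k)-\mathbf a\|^2\le\gamma_0\Big(\sum_{j>k}|a_j|\Big)^2\to0.$$

It remains to check uniform integrability. Comparing $\hat{\mathbf a}(k)$ with $\mathbf c=0$ in the least squares criterion gives

$$\lambda_{\min}(\hat R(k+1))\,\|\hat{\mathbf a}(k)\|^2\le\|\hat{\mathbf z}\|^2/n\le\|\mathbf z\|^2/n.$$

By the Marcinkiewicz–Zygmund and Minkowski inequalities,

$$E|z_t|^{2q_1}\le C\Big(\sum_jb_j^2\Big)^{q_1}\sup_sE|\varepsilon_s|^{2q_1},$$

so $E(\|\mathbf z\|^2/n)^{q_1}=O(1)$ by Jensen's inequality. Hölder's inequality and Theorem 1 now give $E\|\hat{\mathbf a}(k)\|^{q'}=O(1)$ for every $0<q'<2q_1$. Taking $q'>q$ finishes the proof. $\square$

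## APPENDIX

**Proof of (2.8).** Each entry of $n\bar R$ has the form $\sum_{t\in T}z_tz_{t+h}$, where $T$ and $T+h$ are subsets of $\{1,\dots,n\}$. Put $b_j=0$ for $j<0$. The series (2.6) converges in $L^4$, and expanding it gives

$$\operatorname{Cov}(z_sz_{s+h},z_tz_{t+h})=\gamma_{s-t}^2+\gamma_{s-t-h}\gamma_{s-t+h}+\sum_l(E\varepsilon_l^4-3\sigma^4)\,b_{s-l}b_{s+h-l}b_{t-l}b_{t+h-l}.$$

Sum over $s,t\in T$. By the Cauchy–Schwarz inequality, the first two terms contribute at most $2n\sum_{|j|<n}\gamma_j^2$. The third contributes at most

$$C\sum_l\Big(\sum_{t\in T}|b_{t-l}b_{t+h-l}|\Big)^2\le C\Big(\sum_jb_j^2\Big)\sum_{t\in T}\sum_l|b_{t-l}b_{t+h-l}|\le Cn\Big(\sum_jb_j^2\Big)^2=\frac{Cn\gamma_0^2}{\sigma^4}.$$

Dividing by $n^2$ and summing over the $k^2$ entries gives (2.8). $\square$
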